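# The Expressivity of Fixed-Precision Transformers That Do Not Depend on Summation Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Floating-point addition is not associative, so the language recognized by a fixed-precision Transformer can change with the order in which its attention sums are evaluated. We determine which languages can be recognized when the answer must not depend on that order.

We consider greedy decoders without positional encoding that divide by the softmax denominator after summing. They may have any size and use any number of decoding steps. Fix an IEEE-style format with a $p$-bit significand and saturating overflow. The decoders whose answers agree under every bracketing recognize exactly the languages of *$p$-layered automata*, a decidable class of regular languages. The union over formats is the class of regular languages definable in C-RASP with an end marker. In particular, the Dyck language of depth $k$ is recognizable in this sense if and only if $k\le 2^p$.

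The class shrinks to exactly the $\mathcal R$-trivial languages if the terms may also be permuted. The same happens if sums overflow to infinity and attention outputs must stay finite. In that arithmetic, if attention weights never vanish, the union over formats consists of exactly the finite and co-finite languages.

## 1. Introduction

The expressivity of fixed-precision Transformers without positional encoding has received four different answers. Anonymous (n.d.) argues that they recognize only finite and co-finite languages, and are thus essentially lookup tables. Li & Cotterell (2025) obtain the $\mathcal R$-trivial languages. Nowak et al. (2026) obtain the star-free languages. Yang et al. (2025) obtain the counting logic C-RASP.

These works differ in how they evaluate the sums inside attention. The weights of a model do not settle this choice. It is made by a kernel, and it varies with hardware, tensor shapes and library versions (Cankaya, 2026). A construction that works for one order of summation may therefore fail when the same weights are run elsewhere.

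We ask what a Transformer can recognize *whichever order is used*. Only the final answer has to be invariant. Activations and generated tokens may differ, and the model may detect the order and adapt to it. Table 1 gives the result.

Table 1. Languages recognized invariantly without positional encoding. Every entry is both an upper and a lower bound. The first two rows hold for each format of § 3.2. The last row is a union over formats.

| Arithmetic | All bracketings | All bracketings and permutations |
| --- | --- | --- |
| Saturating | $\mathrm{Lay}_p$ (§ 5) | $\mathcal R$-trivial (§ 6.1) |
| Overflowing | $\mathcal R$-trivial (§ 6.1) | $\mathcal R$-trivial (§ 6.1) |
| Overflowing, no zero attention weight | finite or co-finite (§ 6.2) | finite or co-finite (§ 6.2) |

The first entry is the main result. It has three consequences for saturating arithmetic.

- Rounding errors provide no memory that survives rebracketing. Enough inexact additions can always be regrouped so that a sum ignores all later terms (§ 5.1).
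- Width, depth and decoding steps cannot replace precision. The largest attainable nesting depth is exactly $2^p$ (Corollary 5.2).
- Over all formats, the invariant languages are the regular languages of C-RASP (§ 5.3), the logic associated with length generalization.

## 2. Related Work

### 2.1. Fixed-Precision Transformers

**Formal languages.** The closest work is Nowak et al. (2026). They prove that left-to-right floating-point attention recognizes only star-free languages, and that this is tight when position-wise maps are arbitrary. They also stress that evaluation order matters. We borrow their description of a head as a family of accumulators indexed by queries.

The argument of Anonymous (n.d.) assumes that a long softmax denominator overflows. This fails for left-to-right summation with rounding to nearest, where a sum of ones stalls at $2^p$. In § 6.2 we give hypotheses under which its conclusion holds.

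**Logic.** Li & Cotterell (2025) characterize their model by a past temporal logic. C-RASP (Yang & Chiang, 2024) corresponds to Transformers that round everywhere except inside attention (Yang et al., 2025). Huang et al. (2025) connect it to length generalization, and Yang et al. (2026) develop its algebraic decomposition theory. Our Proposition 5.3 is an automaton-level statement in that line of work. We include a proof for completeness and claim no priority for it.

### 2.2. Dependence on Order

Park et al. (2026) study floating-point feedforward networks with arbitrary reduction orders. Ahvonen et al. (2025) make graph Transformers isomorphism-invariant by summing in sorted order, and we use their argument for such sums in § 6.1. Our notion of invariance is analogous to order-invariant definability in logic (Benedikt & Segoufin, 2009). We know of no earlier characterization of the languages that Transformers recognize under all bracketings.

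## 3. Preliminaries

### 3.1. Layered Automata

Automata are finite and deterministic, and $qa$ is the successor of state $q$ under the letter $a$. A *component* is a strongly connected component. A language is *$\mathcal R$-trivial* if it has an automaton whose components are singletons (Brzozowski & Fich, 1980). A real number is *$p$-bit* if it equals $m2^e$ for integers $m,e$ with $|m|<2^p$.

**Definition 3.1** (Layered Automaton). An automaton is *$p$-layered* if every component $C$ has functions $\psi_1,\dots,\psi_m:C\to\mathbb R$, with $m\ge0$, such that:

1. the tuple $(\psi_1,\dots,\psi_m)$ is injective on $C$;
2. when $q,qa\in C$, the increment $\psi_i(qa)-\psi_i(q)$ is determined by $a$ and $\psi_1(q),\dots,\psi_{i-1}(q)$;
3. every difference $\psi_i(q)-\psi_i(q')$ is $p$-bit.

The class of their languages is $\mathrm{Lay}_p$.

Thus the state within a component is a tuple of bounded counters, each driven by the input and the earlier counters.

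We may assume that each $\psi_i$ takes integer values in $[0,2^{p+1})$. Indeed, translate a nonconstant $\psi_i$ to have minimum $0$, and scale it by a power of two so that its maximum $\rho$ lies in $[2^p,2^{p+1})$. Every $p$-bit number of size at least $2^{p-1}$ is an integer. This applies to $\rho$ and, for each value $r$, to one of $r$ and $\rho-r$.

**Lemma 3.2.** *A regular language belongs to $\mathrm{Lay}_p$ if and only if its minimal automaton is $p$-layered. This property is decidable.*

*Proof.* Take a $p$-layered automaton with all states reachable. Let $\pi$ map it onto the minimal automaton, and let $C$ be a component of the latter. Among the components contained in $\pi^{-1}(C)$, choose one, $C'$, from which none of the others is reachable. Paths inside $C$ then lift to paths inside $C'$, and $\pi(C')=C$.

Suppose that the functions $\psi_1,\dots,\psi_{i-1}$ on $C'$ factor through $\pi$. The increments of $\psi_i$ then define weights on the transitions of $C$. A cycle of nonzero weight, repeated and lifted, would make $\psi_i$ unbounded. So the weights are the increments of a function on $C$. Since $C'$ is strongly connected, $\psi_i$ also factors through $\pi$. The resulting functions on $C$ satisfy Definition 3.1.

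For decidability, discard each $\psi_i$ that is determined by its predecessors. Then $m<|C|$, and there are finitely many normalized candidates. $\square$

**Example 3.3.** Let $\mathrm{Dyck}_k$ consist of the balanced words over one pair of brackets with nesting depth at most $k$. Its minimal automaton consists of the heights $0,\dots,k$ and a sink. For $k\le2^p$, the height satisfies Definition 3.1. Conversely, the first nonconstant $\psi_i$ must have increments $u$ and $-u$ for some $u\ne0$. Since $u$ and $(2^p+1)u$ cannot both be $p$-bit, we need $k\le2^p$.

The star-free language $\{a,b\}^*aa\{a,b\}^*$ belongs to no $\mathrm{Lay}_p$. Its two-state component has cycles $b$ and $ab$, which force all letter-determined increments to vanish.

### 3.2. Floating-Point Numbers

**Definition 3.4** (Format). For integers $E\ge p\ge3$, let
$$\mathbb F=\{m2^e:\ m,e\in\mathbb Z,\ |m|<2^p,\ 2-E-p\le e\le E-p+1\}.$$
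Write $\omega$ for its least positive element and $\Omega$ for its largest element.

The pairs $(p,E)=(8,127),(11,15),(24,127)$ give the finite numbers of bf16, fp16 and fp32, with the two zeros identified. Every format contains $2^{-E-1}$ and all $p$-bit integers of magnitude below $2^{p+1}$.

We write $\oplus,\otimes,\oslash$ for rounded operations and distinguish two arithmetics.

- **Saturating.** Rounding is any nondecreasing map $\mathbb R\to\mathbb F$ that fixes $\mathbb F$. This includes IEEE rounding toward zero, and rounding to the nearest finite number as in Li et al. (2024).
- **Overflowing.** Rounding is IEEE rounding to nearest, with $\pm\infty$ and NaN.

We use the lemma of Sterbenz (1974): if $a,b\in\mathbb F$ have opposite signs and $|b|\le|a|\le2|b|$, then $a+b\in\mathbb F$.

## 4. Transformer Decoder

### 4.1. Kernels and Attention

**Definition 4.1** (Kernel). A *kernel* is a sequence $\tau=(\tau_1,\tau_2,\dots)$, where $\tau_t$ is a full binary tree with leaves labeled bijectively by $1,\dots,t$. It is a *bracketing kernel* if the leaves always appear in increasing order. The value $\tau_t(z_1,\dots,z_t)$ is obtained by applying $\oplus$ at each internal node, coordinatewise for vectors.

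A decoder embeds each token of a finite vocabulary in $\mathbb F^d$ and applies finitely many layers. Suppose a layer receives $x_1,\dots,x_t$. Each of its heads has a score function $s$ and a value function $v$, both with finite entries. At position $t$ the head computes
$$\mu=\max_{j\le t}s(x_t,x_j),\qquad \alpha_j=W(s(x_t,x_j),\mu),$$
and returns
$$\tau_t\big(\alpha_1\otimes v(x_1),\dots,\alpha_t\otimes v(x_t)\big)\oslash\tau_t(\alpha_1,\dots,\alpha_t).$$
The function $W$ implements $\exp(s-\mu)$. We assume only that it takes values in $\mathbb F\cap[0,1]$, with $W(\mu,\mu)=1$ and $W(-\Omega,0)=0$. A position-wise map sends $x_t$ and the head outputs to the next hidden vector in $\mathbb F^d$. The final hidden vector determines the next token.

In the upper bounds, scores, values and position-wise maps are arbitrary functions. A decoder is *standard* if it uses dot-product scores, linear values, residual connections, ReLU feedforward networks and an argmax output, without normalization layers.

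### 4.2. The Language Recognized Invariantly

The vocabulary contains the alphabet $\Sigma$ and special tokens including $\langle\mathrm{bos}\rangle$, $\langle\mathrm{sep}\rangle$ and $\langle\mathrm{acc}\rangle$. A word $w\in\Sigma^*$ is *accepted under $\tau$* if the continuation generated from $\langle\mathrm{bos}\rangle w\langle\mathrm{sep}\rangle$ ever contains $\langle\mathrm{acc}\rangle$.

**Definition 4.2.** A decoder recognizes $L$ *under all bracketings* if it accepts exactly $L$ under every bracketing kernel. It recognizes $L$ *under all orders* if it does so under every kernel. In overflowing arithmetic, we also require every head output in these runs to be finite. A finite numerator divided by $\infty$ gives $0$ and is allowed.

A kernel uses one tree per position, shared by all layers, heads and coordinates. Our constructions remain correct when every scalar sum has its own tree.

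## 5. Main Result 1: Invariance under Bracketing

**Theorem 5.1.** *Fix a format with a $p$-bit significand and a saturating arithmetic.*

1. **(upper bound)** *Every language recognized under all bracketings belongs to $\mathrm{Lay}_p$.*
2. **(lower bound)** *Every language in $\mathrm{Lay}_p$ is recognized under all bracketings by a standard decoder with uniform attention, in one decoding step.*

Example 3.3 gives the following consequence.

**Corollary 5.2.** *In this arithmetic, some decoder recognizes $\mathrm{Dyck}_k$ under all bracketings if and only if $k\le2^p$.*

A C-RASP formula is built from token tests, Boolean operations and comparisons $c_0+\sum_i c_i\,\#[\varphi_i]\ge0$ with integer coefficients. Here $\#[\varphi]$ counts the positions up to and including the current one that satisfy $\varphi$. We evaluate formulas at the last position of $\langle\mathrm{bos}\rangle w\langle\mathrm{sep}\rangle$.

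**Proposition 5.3.** *The union $\bigcup_p\mathrm{Lay}_p$ is the class of regular languages definable in C-RASP under this convention.*

We prove the two bounds in § 5.1 and § 5.2, and the proposition in § 5.3. In § 5.4 we remove the bounds on the exponent.

### 5.1. Proof of the Upper Bound

We first show that a rounding error cannot cancel in every rotation of a cyclic sum.

**Lemma 5.4.** *Let $x,y,z\in\mathbb F$ with $x+y\notin\mathbb F$. Then at least one of*
$$(x\oplus y)\oplus z,\qquad(y\oplus z)\oplus x,\qquad(z\oplus x)\oplus y$$
*is nonzero.*

*Proof.* All floats are multiples of $\omega$, so $a\oplus b=0$ implies $a=-b$. If all three expressions vanish, the rounded sum of any two of $x,y,z$ is therefore the negative of the third. Rename them $a,b,c$ so that $|a|\ge|b|\ge|c|$.

The number $2|b|$ belongs to $\mathbb F$ or exceeds $\Omega$. By monotonicity, $|a|=|b\oplus c|\le2|b|$. Not all three numbers are zero, so $b\ne0$.

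Suppose $a$ and $b$ have the same sign. Then $|c|=|a\oplus b|\ge|a|$, so $a=b=-c$. This gives $-a=b\oplus c=0$, a contradiction. Hence their signs are opposite, and Sterbenz's lemma gives $a+b=a\oplus b=-c$. It follows that $x+y=-z\in\mathbb F$, again a contradiction. $\square$

Call two adjacent entries $x,y$ of a list an *inexact pair* if $x+y\notin\mathbb F$. An empty block has value $0$. Such blocks can be deleted from a tree without changing its value.

**Lemma 5.5.** *There is an integer $K$ such that every list of floats containing $K$ disjoint inexact pairs can be cut into four consecutive blocks, where the second and third can be bracketed to the same value in $\{\Omega,-\Omega\}$.*

*Proof.* Choose $j$ with $2^j\omega\ge\Omega$, and let $N=2^{j+1}+1$. Color each two-element set of the given pairs by $(x,y,z)$. Here $x,y$ are the entries of the earlier pair, and $z$ is the left-to-right sum of the entries strictly between the two pairs. There are finitely many colors. For large $K$, Ramsey's theorem gives $N+1$ pairs on which the color is constant.

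A segment of the list can thus be partially bracketed into $N$ repetitions of $x,y,z$. It contains $2^{j+1}$ consecutive repetitions of each rotation of this triple. By Lemma 5.4, one rotation can be bracketed to a value $u\ne0$. Doubling is exact until it saturates, so a balanced tree on $2^j$ copies of $u$ evaluates to $\operatorname{sign}(u)\Omega$. Two adjacent such trees give the second and third blocks. $\square$

If the four blocks have values $b_1,\dots,b_4$, then
$$z\longmapsto b_1\oplus\big(b_2\oplus(b_3\oplus(b_4\oplus z))\big)\quad\text{is constant on }\mathbb F.\tag{1}$$
Indeed, $\Omega\oplus z'\ge0$ for every $z'\in\mathbb F$, so $\Omega\oplus(\Omega\oplus z')=\Omega$. The negative case is analogous.

Now fix a decoder. We describe a way of choosing bracketings under which a $p$-layered automaton simulates it.

**Channels.** The *profile* of a position is the tuple of its hidden vectors in all layers. A *channel* specifies a layer, a head, a query vector in $\mathbb F^d$, a value of $\mu$, and either the denominator or one numerator coordinate. The set $I$ of channels is finite. Each position $j$ contributes a vector of terms $T_j\in\mathbb F^I$. Its term in a channel of layer $\ell$ depends only on its input to layer $\ell$.

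At position $t$, we first bracket $T_1,\dots,T_{t-1}$ to a vector $S$, and then add $T_t$. Let $U$ be the set of earlier profiles, which suffices to compute the maxima $\mu$. Induction over layers gives the following fact.

> **(∗)** The current token, $U$ and $S$ determine the current profile and the next token. The current term in a channel of layer $\ell$ depends on $S$ only through the channels of layers below $\ell$.

**Choice of brackets.** Each channel is *live* or *dead*, and initially all are live. The positions read so far are divided into three consecutive parts, initially empty.

- The *sealed part* has been bracketed as a right-nested expression $b_1\oplus(b_2\oplus(\cdots\oplus\square))$. We store the function $\Gamma_i:\mathbb F\to\mathbb F$ that it defines in each channel $i$. For dead channels this function is constant.
- The *list* consists of blocks, each summed from left to right. We store their values in the live channels, and marks on certain inexact pairs.
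- The *current block* is summed from left to right. In every live channel, each of its contiguous segments has its exact sum in $\mathbb F$. We store its sum $A$ and the set $R$ of all its prefix sums, including $0$. These are vectors indexed by the live channels.

To obtain $S$, sum the list from left to right, add the current block, and insert the result at $\square$. The stored data determine $S$, because dead channels ignore the inserted value.

When a position with term vector $T$ arrives, add its profile to $U$. There are two cases.

1. Suppose $A_i+T_i-r_i\in\mathbb F$ for every live $i$ and every $r\in R$. Extend the current block, replace $A$ by $A+T$ in the live channels, and add this vector to $R$.
2. Otherwise, choose a violating pair $(i,r)$ by a fixed rule. Cut the current block after its shortest prefix with sum $r$. Append the two pieces and the new position to the list. Their live values are exactly $r$, $A-r$ and $T$. Mark the last two as an inexact pair for channel $i$. Start an empty current block.

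Whenever a channel has $K$ marks, apply Lemma 5.5 to that coordinate of the list, making its choices by a fixed rule. Use the resulting brackets in all channels, and append the four blocks to the sealed part. Empty the list and declare the channel dead. By (1), its function $\Gamma_i$ is now constant, and later sealing keeps it constant.

**The automaton is layered.** The list never has more than $3K|I|$ entries, so the stored data form the state of a finite automaton. Call everything in the state except $A$ its *mode*.

The set $U$ never shrinks. The triple
$$(\text{number of dead channels},\ \text{length of the list},\ |R|)$$
never decreases lexicographically. Every change of mode strictly increases one of these two quantities. Hence the mode is constant on each component, and every transition inside a component is of the first kind.

On a component, order the live channels by layer and set $\psi_i=A_i$. These functions determine the state. The increment of $\psi_i$ is $T_i$. With the mode fixed, each live coordinate of $S$ depends only on the same coordinate of $A$, and each dead coordinate is constant. So (∗) gives condition 2 of Definition 3.1. Finally, $A$ always lies in $R$, and differences of elements of $R$ have coordinates in $\mathbb F$. This gives condition 3.

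**Conclusion.** By (∗), the state after $\langle\mathrm{bos}\rangle w$ determines the whole continuation after $\langle\mathrm{sep}\rangle$. Declare the state accepting if this continuation contains $\langle\mathrm{acc}\rangle$. Restricting the automaton to $\Sigma$ preserves Definition 3.1, since it can only split components.

For each fixed $w$, the trees chosen along this run form a bracketing kernel. A decoder that recognizes $L$ under all bracketings answers correctly on $w$ under that kernel. The automaton therefore recognizes $L$. $\square$

### 5.2. Proof of the Lower Bound

We store discrete information as bits in fresh coordinates of the residual stream. The gates $\mathrm{ReLU}(1-a)$ and $\mathrm{ReLU}(a+b-1)$ compute every position-wise Boolean function exactly, in any order of evaluation. A linear map on a one-hot encoding produces any prescribed table of values. We need two attention operations.

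**Zero test.** Suppose each position holds an integer term $z_j\in\mathbb F$. A head with all scores zero returns $y=N\oslash Z$, where $N$ is the computed sum and $1\le Z\le\Omega$. The number $N$ is an integer. Hence $y=0$ if $N=0$, and $|y|\ge2^{-E-1}$ otherwise. The network
$$2\,\mathrm{ReLU}\Big(\tfrac12-2^E\big(\mathrm{ReLU}(y)+\mathrm{ReLU}(-y)\big)\Big)\tag{2}$$
returns the bit $[N=0]$. If every contiguous sum of $z_1,\dots,z_t$ lies in $\mathbb F$, then $N$ is the exact sum under every bracketing.

**Flag test.** Given bits $f_2,\dots,f_t$, apply zero tests to $(0,f_2,\dots,f_t)$ and $(-1,f_2,\dots,f_t)$. With at most two flags, both sums are exact in every order. By monotonicity, further flags cannot decrease them. Position $t$ thus learns whether the number of flags is $0$, $1$ or at least $2$. Since it knows its own flag, it also learns whether an earlier position is flagged.

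Now take a $p$-layered automaton with normalized integer functions $\psi_i$. Let $\langle\mathrm{sep}\rangle$ lead to a new sink. Write $q_t$ for the state after position $t$, so that $q_1$ is the initial state.

We process the components in topological order. Position $1$ is *settled* from the start, and a position $t\ge2$ is settled if $q_{t-1}$ lies in a processed component. We maintain the following invariant: every position knows whether it is settled, and every settled position $t\ge2$ knows $q_{t-1}$ and hence $q_t$.

Let $C$ be the next component. The run visits $C$ exactly when some settled position $s$ has $q_s\in C$. This position is then the last settled one. If $C$ contains $q_1$, then $s=1$. Otherwise, a flag test tells the unsettled positions whether $s$ exists. If it does not, they ignore the steps below. If it does, let $s'>s$ be the first position with $q_{s'}\notin C$. We must settle exactly the positions $s<t\le s'$.

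**Tracking the counters.** Proceed through $i=1,\dots,m$. Each position $t>s$ has guesses for $\psi_1(q_{t-1}),\dots,\psi_{i-1}(q_{t-1})$, which are correct when $t<s'$. From these and its token it looks up the increment $h_t$ of $\psi_i$, taking $0$ if no transition inside $C$ matches.

For each value $r$ of $\psi_i$, apply a zero test to
$$0,\dots,0,\ \psi_i(q_s)-r,\ h_{s+1},\ h_{s+2},\dots$$
Up to any position $t<s'$, every contiguous sum is a difference of two values of $\psi_i$, and so lies in $\mathbb F$. Such a position learns $\psi_i(q_t)$, and obtains $\psi_i(q_{t-1})$ by subtracting $h_t$. Later positions make arbitrary guesses. After $m$ rounds, each position $s<t<s'$ knows $q_{t-1}$.

**Recovering the state at the exit.** The sums at $s'$ may have been rounded, so its guess may be wrong. Let $\mathbf 1_q\in\{0,1\}^C$ be the unit vector of $q$. If position $t>s$ has guessed a transition $q\to q'$ inside $C$, it sets $\delta_t=\mathbf 1_{q'}-\mathbf 1_q$. Otherwise it sets $\delta_t=0$. For $s<t\le s'$, all earlier guesses are correct, so
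$$\mathbf 1_{q_s}+\delta_{s+1}+\dots+\delta_t=\mathbf 1_{q_{t-1}}+\delta_t .$$
Test each coordinate of this sum against $r\in\{-1,0,1,2\}$ by subtracting $r$ from the term at $s$. Up to position $s'$, all contiguous sums are integers in $[-3,3]$, so these tests are exact. Each position $s<t\le s'$ subtracts its own $\delta_t$ and obtains the true $q_{t-1}$.

If $|C|=1$, this step and the previous one are unnecessary.

**Locating the exit.** Each unsettled position flags itself if the transition it has recovered leaves $C$. The first flag is at $s'$. A flag test therefore identifies the positions $t\le s'$, which restores the invariant.

When all components have been processed, the position of $\langle\mathrm{sep}\rangle$ knows the state reached on $w$. It emits $\langle\mathrm{acc}\rangle$ if that state is accepting. In all other cases, the decoder emits a dummy token. $\square$

### 5.3. Proof of Proposition 5.3

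The construction of § 5.2 remains correct with exact sums. It then uses only Boolean operations and comparisons of integer combinations of counts, so it is a C-RASP formula.

Conversely, let a formula define a regular language, and let $C$ be a component of the minimal automaton. Choose a maximal sequence of integer functions $\Psi=(\psi_1,\dots,\psi_m)$ that satisfies condition 2 of Definition 3.1, with no function determined by its predecessors. It suffices to prove that $\Psi$ is injective, since condition 3 holds for large $p$.

Call $(\Psi(q),a)$ the *type* of a transition $q\to qa$ inside $C$. The type determines $\Psi(qa)$. Suppose integer weights on types sum to zero on every cycle of $C$. They are then the increments of a function on $C$. By maximality, that function depends only on $\Psi$.

List the comparisons of the formula as $\kappa_1\ge0,\dots,\kappa_r\ge0$, with subformulas first. Write $\kappa_j(u)$ for the value after $\langle\mathrm{bos}\rangle u$. At any position, the increment of $\kappa_j$ is determined by the token and the truth values there of the earlier comparisons. Let the integer $B\ge1$ bound all increments in absolute value, and fix $q\in C$.

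*Claim.* For every $i\le r$ and $N\ge1$, there is a word $u$ leading to $q$ such that each $\kappa_j$ with $j\le i$ is either

- *far*: $|\kappa_j(u)|>BN$; or
- *tied*: for paths $y$ inside $C$ from $q$ of length at most $N$, the value $\kappa_j(uy)$ depends only on $\Psi(qy)$.

The case $i=0$ is immediate. For the induction step, choose $u$ for $i-1$ and $N'=N+3|C|(2BN+1)$. For the next $N'$ steps inside $C$, the earlier comparisons depend only on $\Psi$. The increments of $\kappa_i$ are thus given by weights on types. If all cycles have weight zero, $\kappa_i$ is tied.

Otherwise, some closed path $c$ at $q$ of length at most $3|C|$ has nonzero weight. To find it, travel to a simple cycle of nonzero weight and back, with or without traversing the cycle. Then $\kappa_i$ is far after at least one of $u$ and $uc^{2BN+1}$. By the choice of $N'$, the earlier comparisons remain far or tied for $N$. This proves the claim.

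Suppose $q'\ne q$ in $C$ and $\Psi(q')=\Psi(q)$. Choose a path $y$ from $q$ to $q'$ and a suffix $z$ that distinguishes these states. Apply the claim with $i=r$ and $N=|y|+|z|+1$. Tied terms have equal values after $u$ and $uy$. Far terms keep the same sign throughout both continuations by $z\langle\mathrm{sep}\rangle$. By induction on positions and on $j$, all comparisons agree along these continuations. The formula gives the same answer on $uz$ and $uyz$, a contradiction. $\square$

### 5.4. Unbounded Exponents

The same class arises when there is no overflow or underflow at all.

**Theorem 5.6.** *Replace $\mathbb F$ by the set of all $p$-bit numbers, with rounding to nearest. Allow arbitrary position-wise maps, and require invariance when every scalar sum is bracketed independently. The languages recognized are exactly $\mathrm{Lay}_p$.*

*Proof.* For the lower bound, use § 5.2 with a direct test for $y=0$ in place of (2).

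For the upper bound, we choose bracketings layer by layer so that the hidden vectors range over a finite set. Suppose the inputs of a layer do. The layer then has finitely many channels. Their terms are multiples of a fixed power of two and have magnitude at most some $M>0$.

A $p$-bit number of magnitude at least $\Theta=2^{p+2}M$ is more than $2M$ away from its neighbors. Adding a nonzero term to it is therefore inexact and leaves it unchanged. Run the procedure of § 5.1 separately on each channel. Current sums have magnitude at most $\Theta+M$, so list entries range over a finite set. By the same absorption argument, so do the left-to-right sums of list entries.

The proof of Lemma 5.5 thus applies with finitely many colors. Once there are enough marks, repeated doubling produces a block of magnitude at least $\Theta$. From then on, add all other individual terms to this block one at a time, on either side. The sum is constant, and the channel is dead.

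Each channel now has finitely many states, so the layer has finitely many outputs. The product over all channels, together with $U$, is $p$-layered by the argument of § 5.1. $\square$

## 6. Main Result 2: Permutation and Overflow

### 6.1. $\mathcal R$-trivial Languages

**Theorem 6.1.** *For each format, the languages recognized are exactly the $\mathcal R$-trivial languages in each of these settings:*

1. *saturating arithmetic, under all orders;*
2. *overflowing arithmetic, under all bracketings or under all orders.*

*Standard decoders with one decoding step suffice.*

*Proof.* **Upper bound with saturation.** Form $S$ by sorting the earlier positions by profile and summing from left to right. An orbit of the nondecreasing map $z\mapsto z\oplus a$ is monotone, so it is stationary after $|\mathbb F|$ steps. Hence $S$ and $U$ depend only on the number of occurrences of each profile, capped at $|\mathbb F|$. By (∗), these capped counts form the state of an automaton that simulates the decoder. They never decrease, so its components are singletons. Conclude as in § 5.1.

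**Upper bound with overflow.** It suffices to consider bracketings. Group each denominator channel with its numerator channels, and keep a sealed part and a list as in § 5.1. If a position has weight zero in every live group, all its live terms vanish. Merge it into the preceding block, or into the next block if the list is empty. No stored sum changes. Append every other position to the list.

Let $K'=2^{E+1}/\omega$, a power of two. When a live group has $K'$ nonzero weights in the list, cut the list into $K'$ blocks containing one each. Combine them by a balanced tree. By monotonicity, the denominator of that group is $\infty$. Seal the list as one block and declare the group dead. Its denominator stays infinite, so by Definition 4.2 its output is zero whenever it is used.

We again obtain a finite automaton. Every change of its state enlarges $U$, lengthens the list or kills a group. Its components are therefore singletons.

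**Lower bound.** When all components are singletons, § 5.2 uses only flag tests. With saturation, these are valid in every order.

With overflow, implement the flag test as follows. Give score $0$ to $\langle\mathrm{bos}\rangle$ and the flagged positions, and score $-\Omega$ to the rest. Give value $1$ to $\langle\mathrm{bos}\rangle$ and $0$ to all other positions. The numerator is $1$ in every order. With zero flags the output is $1$, with one flag it is $\tfrac12$, and otherwise it lies in $[0,\tfrac38]$. Applying (2) to $y-1$ and $y-\tfrac12$ separates these cases. $\square$

### 6.2. Finite and Co-finite Languages

Anonymous (n.d.) assumes that attention scores are finite. A finite score can still have an exponential that underflows to zero, so we use a stronger hypothesis.

**Assumption 6.2** (Nonvanishing Weights). Every attention weight $\alpha_j$ that occurs in a run is nonzero.

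**Theorem 6.3.** *In overflowing arithmetic, and taking the union over formats, the decoders satisfying Assumption 6.2 recognize exactly the finite and co-finite languages. This holds both under all bracketings and under all orders.*

*Proof.* For $t\ge K'$, let the first $K'$ leaves of $\tau_t$ form a balanced subtree. At these positions every denominator is $\infty$, so every head returns zero. The next token then depends only on the current token. All sufficiently long prompts therefore have the same continuation. This is the overflow argument of Anonymous (n.d.), applied to a kernel for which it is valid.

Conversely, suppose membership is constant for prompts longer than $n_0$. Use a uniform head with value $1$ at $\langle\mathrm{bos}\rangle$ and $0$ elsewhere. In a sufficiently large format, its denominator equals $t$ for $t\le n_0+1$ and is at least $n_0+1$ afterwards, in every order. We can also ensure that the rounded reciprocals of $1,\dots,n_0+1$ differ by at least $2^{-E-1}$. By (2), each position learns $\min(t,n_0+1)$.

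A second uniform head has a coordinate for each $j\le n_0$ and each token $a$. Its value is $1$ at position $j$ if the token there is $a$, and $0$ otherwise. The last position of a short prompt can now read the whole word and look up the answer. Longer prompts receive the constant answer. Every numerator is $0$ or $1$, so all outputs are finite. $\square$

## 7. Discussions

### 7.1. What Does the Order of Summation Contribute?

The earlier characterizations fit into one chain:
$$\text{finite or co-finite}\ \subsetneq\ \mathcal R\text{-trivial}\ \subsetneq\ \mathrm{Lay}_3\subsetneq\mathrm{Lay}_4\subsetneq\cdots\subsetneq\ \text{regular}\cap\text{C-RASP}\ \subsetneq\ \text{star-free}.$$
For the last inclusion, suppose $qu^k=q$ in a layered automaton. Induction on $i$ shows that $\psi_i(qu^j)$ is independent of $j$, so $qu=q$. The automaton is thus counter-free, and its language is star-free (McNaughton & Papert, 1971). Example 3.3 gives every separation after the first.

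With saturation, the chain has an operational meaning. A model that may rely on left-to-right evaluation can use rounding to overwrite memory. A model that may rely only on the sequence of the terms keeps exact bounded counters. A model that may rely on neither keeps only irreversible records.

### 7.2. Limitations and Potential Extensions

Our results concern correctness at all lengths. The constant in Lemma 5.5 is enormous, and the proof does not show that kernels disagree at practical context lengths.

The kernels used in § 5.1 cut each sum into a bounded number of contiguous chunks, sum each chunk from left to right, and combine the results. Invariance under this smaller family already implies the upper bound. The cut points must be free, however, and we do not know whether equal-sized chunks suffice.

We have also fixed the division to follow the summation. Normalizing each weight first introduces further rounding, and the corresponding invariant class remains open.

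## 8. Conclusion

We characterized the languages that fixed-precision decoders without positional encoding recognize independently of summation order. With saturation, invariance under bracketing leaves exactly $\mathrm{Lay}_p$, and these classes exhaust the regular languages of C-RASP. Permutation or overflow reduces the class to the $\mathcal R$-trivial languages. Overflow together with nonvanishing attention weights reduces it to lookup tables.

## References

Ahvonen, V., Funk, M., Heiman, D., Kuusisto, A., and Lutz, C. Expressive power of graph transformers via logic. arXiv:2508.01067, 2025.

Anonymous. The expressivity of fixed-precision Transformers without positional encoding. Manuscript, n.d.

Benedikt, M. and Segoufin, L. Towards a characterization of order-invariant queries over tame graphs. *Journal of Symbolic Logic*, 2009.

Brzozowski, J. A. and Fich, F. E. Languages of $\mathcal R$-trivial monoids. *Journal of Computer and System Sciences*, 1980.

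Cankaya, N. Bit-exact AI inference verification without performance tradeoffs. arXiv:2606.00279, 2026.

Huang, X., et al. A formal framework for understanding length generalization in transformers. *ICLR*, 2025.

Li, J. and Cotterell, R. Characterizing the expressivity of fixed-precision transformer language models. arXiv:2505.23623, 2025.

Li, Z., Liu, H., Zhou, D., and Ma, T. Chain of thought empowers transformers to solve inherently serial problems. *ICLR*, 2024.

McNaughton, R. and Papert, S. *Counter-Free Automata*. MIT Press, 1971.

Nowak, F., Cotterell, R., and Boumasmoud, R. A compositional theory of causally masked transformers. arXiv:2607.26988, 2026.

Park, Y., Hwang, G., Lee, W., and Park, S. Expressive power of floating-point neural networks with arbitrary reduction orders and inexact activation implementations. arXiv:2605.28704, 2026.

Sterbenz, P. H. *Floating-Point Computation*. Prentice-Hall, 1974.

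Yang, A. and Chiang, D. Counting like transformers: Compiling temporal counting logic into softmax transformers. *COLM*, 2024.

Yang, A., Cadilhac, M., and Chiang, D. Knee-deep in C-RASP: A transformer depth hierarchy. arXiv:2506.16055, 2025.

Yang, A., Veseli, B., Barloy, C., Cadilhac, M., Krebs, A., Paperman, C., Straubing, H., and Hahn, M. Algebraic decomposition theory for transformer length generalization. arXiv:2608.13433, 2026.
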